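# Büchi Emptiness in a Number of Symbolic Steps Quasi-Linear in the Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *depth* Δ of an automaton is the largest weight of a chain of strongly connected components, where each component weighs its diameter plus one. We decide emptiness of Büchi automata with O(Δ log Δ) predecessor computations and a constant number of sets, however many states and components there are. The Emerson–Lei fixed point can take Ω(Δ²) such steps, and the bound for decomposition algorithms is the total weight of all components. Our algorithm also runs on the antichains of Doyen and Raskin, with the depth measured on the graph of antichain elements. The method extends to nested fixed points of local monotone operators. For a fixed number of variables, the number of steps is within a polylogarithmic factor of the heaviest chain, where a component now weighs its diameter plus the product of its local iteration counts. Finally, in the worst case every deterministic symbolic algorithm for emptiness needs Ω(Δ) steps, and Ω(Δ²) steps if it builds its sets with predecessor, union and intersection alone.

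## 1. Introduction

The automata-based approach reduces model-checking to the search for an accepting cycle in a nondeterministic Büchi automaton (NBW). This automaton is often too large to be built. It is then explored through operations on sets of states, represented by decision diagrams or by antichains. The usual measure of cost is the number of predecessor and successor computations, called *symbolic steps*.

Two families of symbolic algorithms are in use. The first evaluates the nested fixed point of Emerson and Lei [EL86] or a variant of it. It takes O(h(D+1)) steps, where h is the length of the longest chain of strongly connected components and D is the diameter of the automaton [RBS00]. It treats incomparable components simultaneously, but it may search the whole automaton once for each of the h layers. Somenzi, Ravi and Bloem showed that the Emerson–Lei algorithm has optimal complexity within their general scheme of such *hull* algorithms [SRB02].

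The second family enumerates the components [BGS06, GPP03, LSS+23]. Its best bound is O(Σ_C (diam(C)+1)), where C ranges over all components [CDHL18]. A component now costs only its own diameter, but the components are treated one at a time, and there can be as many of them as there are states. In experiments the fixed point was the faster method [RBS00], and Doyen and Raskin based their antichain algorithms on it [DR09]. Fisler et al. asked whether there is a best algorithm for the problem [FFK+01].

In this paper, we show that one algorithm can have both advantages. Let Δ be the maximum of Σ_C (diam(C)+1), where the sum is now taken along *a single chain* of components. This number is at most both of the quantities above.

| Algorithm | Symbolic steps | Worst case of this bound for depth Δ |
|---|---|---|
| Emerson–Lei | O(h(D+1)) | Θ(Δ²) |
| Decomposition | O(Σ_C (diam(C)+1)) | unbounded |
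| Theorem 4.2 | O(Δ log D) | O(Δ log Δ) |

To our knowledge, this is the first bound that is subquadratic in Δ and independent of the number of states.

The idea is the following. We maintain a set S that meets every component containing an accepting cycle. We search backward from S, but we interrupt the search after ℓ steps. The new set S consists of the accepting states that were found, together with the frontier at which the search was interrupted. This is sound for every ℓ. If ℓ exceeds the diameter of a non-accepting component, and nothing below that component is in S, then the component leaves S forever. We do not know the diameters, and different chains need different values of ℓ at the same time. However, the fixed sequence 1, 2, 1, 4, 1, 2, 1, 8, … serves all chains at once, at a logarithmic cost.

The antichain algorithms of [DR09] use only predecessor, union and intersection. We prove that these operations force a quadratic number of steps in the worst case (Theorem 7.1). Our algorithm also needs a difference, and a suitable one is available on antichains: delete the elements of one antichain that are subsumed by the other. We obtain antichain algorithms for emptiness of alternating Büchi automata (ABW) and for universality and inclusion of NBW. Their number of steps is quasi-linear in the depth of the graph of antichain elements (Theorem 5.2).

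The idea is not limited to cycles. Explicit solvers for parity games commonly work component by component [FL09]. We obtain this optimization symbolically, without finding any component, for nested fixed points of local monotone operators (Theorem 6.3). For example, consider parity games with a fixed number d ≥ 2 of priorities and with components of bounded size. They are solved in O(h logᵈ h) steps, whereas plain iteration can take hᵈ. The general bounds for nested fixed points in [HS21, PQ26] are functions of the number of states. Hausmann [Hau24] accelerates the iteration in a different way, by summarizing cycle-free parts of a game.

Our sequence of radii is borrowed. It is a form of the universal restart strategy of Luby, Sinclair and Zuckerman [LSZ93], and it lists the branch sizes of a universal tree of height two [CDF+19]. Parys's algorithm for parity games [Par19] also combines calls of limited precision. What we add is a way to interrupt a computation that keeps it sound and keeps the progress made on the components already solved.

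*Structure of the paper.* Section 2 gives the definitions. Section 3 presents interrupted searches and their schedule, and Section 4 derives the emptiness algorithm. Section 5 adapts it to antichains. Section 6 treats nested fixed points and depends only on Sections 2 and 3. Section 7 contains the lower bounds.

## 2. Büchi Automata and Symbolic Algorithms

**Definition 2.1.** A *generalized NBW* is a tuple A = ⟨Loc, ι, Σ, δ, α₁, …, α_k⟩, where Loc is a finite set of states, ι ∈ Loc is the initial state, δ : Loc × Σ → 2^Loc is the transition function, and α₁, …, α_k ⊆ Loc with k ≥ 1. An infinite path is *fair* if it visits every α_j infinitely often. An NBW is the case k = 1.

We write u → v if v ∈ δ(u,σ) for some letter σ. The sets of predecessors and successors of X are Pre(X) and Post(X). Let dist(u,X) be the length of a shortest path from u to X. It is 0 if u ∈ X, and ∞ if there is no such path. Let Pre\*(X) = {u | dist(u,X) < ∞} and Pre⁺(X) = Pre(Pre\*(X)).

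**Components.** A *component* is a maximal strongly connected set of states. It is *trivial* if it is a single state without a loop. It is *fair* if it is nontrivial and meets every α_j. Its diameter diam(C) is the largest distance between two of its states. A state is *below* C if it lies outside C and is reachable from C. A *chain* is a sequence of components, each below the previous one.

**Definition 2.2.** Given positive integer weights w on the components, let Δ_w be the largest total weight of a chain. The *height* h is Δ_w for w = 1. The *depth* Δ is Δ_w for w(C) = diam(C)+1. The *diameter* D is the largest finite distance between two states.

A shortest path traverses a chain and has at most diam(C)+1 states in each component C. Hence

D+1 ≤ Δ ≤ min{ h(D+1), Σ_C (diam(C)+1) } ≤ |Loc|.

**Emptiness.** Let 𝓕 be the set of states from which a fair path starts. These are the states that can reach a fair component. The language of A is nonempty iff ι ∈ 𝓕. The Emerson–Lei algorithm evaluates

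𝓕 = νy · ⋂_j μx · ( Pre(x) ∪ (Pre(y) ∩ α_j) ).

**Symbolic algorithms.** As in [CDHL18], a symbolic algorithm knows Loc, ι and the sets α_j. It has access to the transitions only through Pre and Post, and each such access is one *step*. In our upper bounds, the number of Boolean operations and tests on sets is of the same order as the bound on steps. Inside O(·), log x stands for log₂(x+2).

## 3. Interrupted Searches

For ℓ ≥ 1, we use the following backward search.

```
Explore(S, ℓ):
   B ← S;  F ← S
   repeat ℓ times, stopping as soon as F = ∅:
        F ← Pre(F) \ B;   B ← B ∪ F
   return (B, F)
```

It returns B = {v | dist(v,S) ≤ ℓ} and the frontier F = {v | dist(v,S) = ℓ}, in at most min{ℓ, D+1} steps. Without a limit on the radius, it computes Pre\*(S) in at most D+1 steps.

**Definition 3.1.** Shift_{ℓ,j}(S) = {v | dist(v,S) = ℓ} ∪ {v ∈ α_j | dist(v,S) ≤ ℓ}.

The first lemma shows that no fair component is lost, whatever the radius.

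**Lemma 3.2.** *If a fair component C meets S, then it meets Pre(S), and it meets Shift_{ℓ,j}(S) for all ℓ ≥ 1 and all j.*

*Proof.* Since C is nontrivial, each of its states has a predecessor in C. This gives the first claim.

Let B′ = {v | dist(v,S) < ℓ}. This set contains S, so it meets C. If C ⊆ B′, then the nonempty set C ∩ α_j is contained in the shift. Otherwise, as C is strongly connected, it contains an edge u → v with u ∉ B′ and v ∈ B′. Then dist(u,S) = ℓ, so u is in the shift. ∎

We say that a state is *clear* for S if it cannot reach S. If S′ ⊆ Pre\*(S), then every state that is clear for S is clear for S′. This applies to Pre(S) and to all shifts of S.

**Lemma 3.3.** *Let C be a component such that all states below C are clear for S.*

*(a) If C is trivial, then C ∩ Pre(S) = ∅.*

*(b) If C ∩ α_j = ∅ and ℓ > diam(C), then C ∩ Shift_{ℓ,j}(S) = ∅.*

*Proof.* (a) All successors of the state of C are below C, so none is in S.

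(b) If C ∩ S = ∅, then the states of C are clear, and they are not in the shift. Otherwise, every v ∈ C satisfies dist(v,S) ≤ diam(C) < ℓ and v ∉ α_j. ∎

**The schedule.** For t ≥ 1, let r(t) be the largest power of two that divides t. For all e and N,

(1)  at most N/2ᵉ integers t ∈ [1,N] have r(t) = 2ᵉ.

**Lemma 3.4.** *Let K ⊆ Loc be closed under successors, and let w give positive integer weights to the components. Let S₀, S₁, … be sets of states such that, for all t ≥ 1:*

*(i) S_t ⊆ Pre\*(S_{t−1});*

*(ii) if C ⊆ K is a component, all states below C are clear for S_{t−1}, and r(t) ≥ w(C), then C ∩ S_t = ∅.*

*Then K ∩ S_t = ∅ whenever t ≥ 2Δ_w.*

*Proof.* Let H(C) be the largest weight of a chain that starts with C. We show, by induction from the bottom components upward, that every component C ⊆ K is clear for S_t whenever t ≥ 2H(C).

Let t₀ = 2(H(C) − w(C)). Every component C′ below C lies in K and satisfies 2H(C′) ≤ t₀. So all states below C are clear from time t₀ on. Let p be the least power of two with p ≥ w(C), so that p < 2w(C). Some t with t₀ < t ≤ t₀ + p is a multiple of p, and then r(t) ≥ w(C). By (ii), C is clear for S_t, and by (i) it stays clear. Finally, t < t₀ + 2w(C) = 2H(C). ∎

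## 4. Emptiness of NBW

We call one iteration of the outer loop of Algorithm 1 a *round*. The algorithm does not need to know Δ or D.

```
Algorithm 1.  Computation of 𝓕.
1  S ← Loc
2  for t = 1, 2, 3, … do
3       for j = 1, …, k do
4            (B, F) ← Explore(S, r(t));   S ← F ∪ (B ∩ α_j)
5       S ← Pre(S)
6       if t is a power of two then
7            Z ← Pre*(S)
8            if Z ⊆ Pre⁺(Z ∩ α_j) for all j then return Z
```

Line 4 replaces S by Shift_{r(t),j}(S). We state the next lemma with some slack, which is needed in Section 5.

**Lemma 4.1.** *(a) If lines 4 and 5 always assign to S a superset of the prescribed value, then S always meets every fair component.*

*(b) If they always assign a subset of the prescribed value, then S ⊆ 𝓕 after every round t ≥ 2Δ, for any initial value of S.*

*Proof.* Part (a) follows from Lemma 3.2 by induction.

For (b), we apply Lemma 3.4 with K = Loc \ 𝓕 and w(C) = diam(C)+1, where S_t is the value of S after round t. Every assignment replaces S by a subset of Pre\*(S). This gives (i), and it shows that clear states also stay clear within a round.

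For (ii), note that a component C ⊆ K is not fair. If C is trivial, it is disjoint from S after line 5, by Lemma 3.3(a). Otherwise it misses some α_j. By Lemma 3.3(b), it is disjoint from S after the j-th execution of line 4. It is then clear, and it remains so. ∎

**Theorem 4.2.** *For every generalized NBW with k accepting sets, depth Δ and diameter D, Algorithm 1 returns 𝓕 after O(k Δ log D) steps. It stores a constant number of sets besides the input, and it never uses Post.*

*Proof.* We first prove correctness. By Lemma 4.1(a), we have 𝓕 ⊆ Z at line 7. Suppose that the test at line 8 succeeds. Then every state of Z has, for each j, a nonempty path to Z ∩ α_j. Concatenating such paths for j = 1, …, k, 1, …, k, … gives a fair path. Hence Z = 𝓕.

Next, let N be the least power of two with N ≥ 2Δ, so that N < 4Δ. If round N is executed, then S ⊆ 𝓕 at line 7, by Lemma 4.1(b). Since 𝓕 is closed under predecessors, Z = 𝓕. Every state of 𝓕 has a nonempty path to a state of α_j in a fair component, so the test succeeds.

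It remains to count the steps. Let E = D+1, and note that E ≤ N. By (1), the searches at line 4 take at most

k Σ_{t≤N} min{r(t), E} ≤ k Σ_{e≥0} (N/2ᵉ) min{2ᵉ, E} ≤ kN(log₂ E + 3)

steps. Line 5 takes at most N steps. Lines 7 and 8 are executed at most log₂ N + 1 times, at a cost of O(kE) steps each time. Since

E log₂ N = E log₂ E + E log₂(N/E) ≤ N log₂ E + N,

the total is O(kN log D). ∎

Algorithm 1 never selects an individual state. All its operations commute with the quotient by any bisimulation that respects the sets α_j. So the bound also holds with the depth and diameter of any such quotient, which need not be computed.

## 5. Antichain Algorithms for ABW and NBW

We recall the setting of [DR09]. Let ⪯ be a partial order on Loc. We write ↓X for the downward closure of X and Max(X) for its set of maximal elements. A set is *closed* if X = ↓X, and it is then represented by the antichain Max(X). We make two assumptions.

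- **(A1)** For each state v, we can compute a set P(v) with ↓P(v) = Pre(↓{v}).
- **(A2)** Comparable states belong to the same sets α_j.

Under these assumptions, the sets α_j are closed and Pre preserves closed sets.

Set difference does not preserve closed sets. We replace it by

X ⊖ Y = ↓(X \ Y).

Let X and Y be closed. An element above a state outside Y is also outside Y, so Max(X ⊖ Y) = Max(X) \ Y. This antichain is computed by comparing the elements of Max(X) with those of Max(Y).

**Definition 5.1.** The *element graph* G♯ has as vertices the least set that contains Max(Loc) and that contains P(v) whenever it contains v. It has an edge from u to v iff u ∈ P(v), and it inherits the sets α_j. We mark with ♯ the notions that refer to this graph.

**Theorem 5.2.** *Assume (A1) and (A2). With ⊖ in place of the difference in Explore, Algorithm 1 manipulates only closed sets, and it returns 𝓕 after O(k Δ♯ log D♯) steps.*

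*Proof.* All operations now preserve closed sets. Consider a call of Explore on a closed set S such that M = Max(S) consists of vertices of G♯. This holds initially, and the inclusions below show that it is maintained. Let

B_i = {v | dist(v,S) ≤ i} and M_i = {v | dist♯(v,M) ≤ i},

and let B_{−1} = ∅. By (A1) and induction, B_i = ↓M_i.

We claim that after i steps, B = B_i and F = ↓(B_i \ B_{i−1}). This is true for i = 0. If it is true for i, then B_i \ B_{i−1} ⊆ F ⊆ B_i. Hence Pre(F) \ B_i = B_{i+1} \ B_i, which gives the claim for i+1. In particular, an unlimited search still computes Pre\*(S), and every search stops within D♯+1 steps.

By the claim, line 4 assigns a superset of the shift in A. So Lemma 4.1(a) applies, and the proof of Theorem 4.2 shows that any returned set equals 𝓕.

We now follow the antichain Max(S) in G♯. At the end of a search of radius ℓ,

Max(F) = Max(B_ℓ) \ B_{ℓ−1} ⊆ M_ℓ \ M_{ℓ−1}.

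By (A2), Max(B_ℓ ∩ α_j) = Max(B_ℓ) ∩ α_j ⊆ M_ℓ ∩ α_j. Thus line 4 replaces M by a subset of Shift♯_{ℓ,j}(M). By (A1), line 5 replaces M by a subset of Pre♯(M). So Lemma 4.1(b) applies in G♯. After 2Δ♯ rounds, every u₀ ∈ Max(S) starts a fair path u₀u₁u₂… of G♯.

Let v₀ ⪯ u₀. If v_i ⪯ u_i, then v_i ∈ ↓P(u_{i+1}) = Pre(↓{u_{i+1}}), so v_i has a successor v_{i+1} ⪯ u_{i+1} in A. The resulting path is fair by (A2). Hence S ⊆ 𝓕. Termination and the count of steps follow as in Theorem 4.2, with Δ♯ and D♯. ∎

Doyen and Raskin reduce emptiness of ABW, universality of NBW and inclusion of NBW to emptiness of implicit automata with k ≤ 2 [DR09, Sections 4, 5 and 7]. The states of these automata contain a pair ⟨s,o⟩ of sets. Each automaton comes with a simulation pre-order, which we read as a partial order by identifying equivalent states.

Comparable states agree on whether o is empty. For inclusion, they also agree on the state of the first automaton. This gives (A2). Algorithms 1 and 2 of [DR09], applied to every letter, give (A1) in polynomial time. (For ABW, a pair whose set o is nonempty and contains only accepting states has no predecessor, and we take P empty there.)

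**Corollary 5.3.** *Emptiness of ABW, universality of NBW and inclusion of NBW can be decided on the antichains of [DR09] in O(Δ♯ log Δ♯) steps, where Δ♯ is the depth of the corresponding element graph. Each operation takes time polynomial in the sizes of the input and of the antichains involved.*

For an ABW with m states, all vertices of G♯ satisfy o ⊆ s, so Δ♯ ≤ 3ᵐ. The worst-case bound is then O(m·3ᵐ) steps, where the quadratic bound gives O(9ᵐ). The corollary counts steps only. It does not compare the sizes of our antichains with those met by the Emerson–Lei iteration.

## 6. Nested Fixed Points

Fix a finite graph (Loc, →) and a monotone map f : (2^Loc)ᵈ → 2^Loc. We assume that f is *local*: whether v belongs to f(X₁,…,X_d) depends only on the membership of v and of its successors in X₁,…,X_d. We want to compute

W = η_d x_d ⋯ η₁ x₁ · f(x₁,…,x_d),  where each η_i is μ or ν.

In this section, a step is an application of Pre or of f.

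**Restrictions.** For B, Y ⊆ Loc, we define a map on subsets of B by freezing the states outside B to their value in Y:

f_{B,Y}(X₁,…,X_d) = B ∩ f(X₁ ∪ (Y \ B), …, X_d ∪ (Y \ B)).

Let W_{B,Y} be its nested fixed point, with the same prefix η_d ⋯ η₁.

*Plain iteration* computes W_{B,Y} with d nested loops. Loop i initializes x_i to ∅ if η_i = μ, and to B if η_i = ν. Each iteration replaces x_i by the result of loop i−1, where loop 0 is one application of f_{B,Y}. The loop ends after an iteration that leaves x_i unchanged.

For a component C, let c_i(C) be the largest number of iterations in an execution of loop i, during plain iteration of f_{C,W}. Thus 1 ≤ c_i(C) ≤ |C|+1. These numbers describe the work on C alone, when the answer below C is known. Let Δ_f be the largest weight of a chain for the weights

w(C) = diam(C) + c₁(C) ⋯ c_d(C).

We use the following consequence of locality. If R is closed under successors, then f induces a map on subsets of R, and intersection with R commutes with every iteration and every fixed point. The same holds for f_{B,Y}.

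**Lemma 6.1.** *Suppose that R and R \ B are closed under successors, and that Y agrees with W on R \ B. Then W_{B,Y} agrees with W on R ∩ B.*

*Proof.* By locality we may assume that Loc = R. Write each set as a pair (p,q) with p ⊆ R \ B and q ⊆ B. Since R \ B is closed under successors, f has the triangular form (g(p₁,…,p_d), e(p₁,…,p_d,q₁,…,q_d)). We show that the nested fixed point (P,Q) of any monotone map of this form satisfies

(2)  Q = η_d q_d ⋯ η₁ q₁ · e(P,…,P,q₁,…,q_d).

For d = 1, Bekič's principle [Bek84] gives P = η₁p · g(p) and Q = η₁q · e(P,q).

For d > 1, we use this principle to eliminate x₁. The result is a triangular map (g′,e′) in d−1 variables with the same nested fixed point, where

g′ = η₁p₁ · g  and  e′ = η₁q₁ · e(g′(p₂,…,p_d), p₂,…,p_d, q₁,…,q_d).

Unfolding the fixed points from the outside shows that the nested fixed point V of any monotone map φ satisfies φ(V,…,V) = V. Hence g′(P,…,P) = P, and the induction hypothesis for (g′,e′) gives (2).

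Finally, P = W \ B = Y \ B, so the right-hand side of (2) is W_{B,Y}. ∎

**Truncation.** A *shape* is a tuple (ℓ₁,…,ℓ_d) of powers of two. The *truncated iteration* of this shape is plain iteration in which loop i always performs exactly ℓ_i iterations. It takes ℓ₁ ⋯ ℓ_d steps. It returns the final value X of x_d and a set U ⊆ B of *unstable* states. A state is unstable if the last iteration of some execution of some loop i changes its membership in x_i.

**Lemma 6.2.** *Let (X,U) be returned by a truncated iteration of f_{B,Y}. If R is closed under successors and R ∩ U = ∅, then X agrees with W_{B,Y} on R.*

*Proof.* By locality we may restrict the whole computation to R, so that U = ∅. We show by induction on i that every execution of loop i returns the exact value for the current x_{i+1},…,x_d. This is clear for i = 0. If it holds for i−1, then loop i iterates the correct monotone function from the correct extremal set. Its last iteration changes nothing, so it has reached the required fixed point. ∎

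Algorithm 2 maintains a guess Y and recomputes it near S. The unstable states take the role that the accepting states had in Algorithm 1.

```
Algorithm 2.  Computation of W.
1  Y ← ∅;  S ← Loc
2  for t = 1, 2, 3, … do
3       for each shape with ℓ₁ ⋯ ℓ_d = r(t) do
4            (B, F) ← Explore(S, r(t));   B ← B \ F
5            (X, U) ← truncated iteration of f_{B,Y} with this shape
6            Y ← (Y \ B) ∪ X;   S ← F ∪ U
7       if S = ∅ then return Y
```

**Theorem 6.3.** *Let f be monotone and local, and let N = 2^{d+1} Δ_f. Algorithm 2 returns W after at most 2N(log₂ N + 1)ᵈ steps, and it stores O(d) sets. For fixed d, this is O(Δ_f logᵈ Δ_f) steps.*

*Proof.* First, we show that *Y always agrees with W on the states that are clear for S*. Initially no state is clear. Consider an execution of lines 4–6. After line 4, B is the set of states at distance less than r(t) from S. Let R be the set of states that are clear for the new value F ∪ U. It is closed under successors.

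A state outside B with a successor in B belongs to F, and R ∩ F = ∅. So R \ B is also closed under successors. It is disjoint from the old set S, which is contained in B. Its states were therefore clear before, and the old Y agrees with W on them. Line 6 does not change Y on these states. On R ∩ B, the set X agrees with W_{B,Y} by Lemma 6.2, and hence with W by Lemma 6.1. This proves the invariant. When S = ∅ every state is clear, so the returned set is W.

Second, we bound the number of rounds by Lemma 3.4, with K = Loc and weights 2ᵈw. Since F ∪ U ⊆ Pre\*(S), condition (i) holds, and clear states stay clear within a round.

For (ii), suppose that all states below C are clear and that r(t) ≥ 2ᵈw(C). Rounding each c_i(C) up to a power of two multiplies their product by less than 2ᵈ. So round t tries a shape with ℓ_i ≥ c_i(C) for all i. If C ∩ S = ∅ at that moment, then C is already clear. Otherwise, r(t) > diam(C) implies that C ⊆ B and C ∩ F = ∅. The states below C are clear, so they lie outside B, and Y agrees with W on them. By locality, the computation on C is then the truncated iteration of f_{C,W}. Since ℓ_i ≥ c_i(C), every execution of a loop follows plain iteration to its end and afterwards only repeats its last iteration. Thus C ∩ U = ∅, and C becomes clear.

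Hence S = ∅ after at most N rounds. A round with r(t) = 2ᵉ tries at most (e+1)^{d−1} shapes, and each takes at most 2·2ᵉ steps. By (1), the total is at most

Σ_{0 ≤ e ≤ log₂ N} 2N(e+1)^{d−1} ≤ 2N(log₂ N + 1)ᵈ.

The algorithm stores x₁,…,x_d and a constant number of other sets. ∎

**Parity games.** Consider a parity game with priorities 1,…,d, in which the first player wants the highest priority seen infinitely often to be even. Let Ω_i be the set of states of priority i, and let CPre(X) be the set of states from which she can force the next state into X. Her winning region is W for the local map f = ⋃_i (Ω_i ∩ CPre(x_i)), with η_i = ν exactly for even i [EJ91].

**Corollary 6.4.** *For fixed d, a parity game with priorities 1,…,d, height h and components of at most s states is solved in O(h (s+1)ᵈ logᵈ(hs)) steps, whatever its number of states.*

*Proof.* Every component has w(C) ≤ s + (s+1)ᵈ. Apply Theorem 6.3. ∎

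For d ≥ 2, plain iteration can take hᵈ steps even when s = 1. Take d disjoint paths of h states. On the i-th path, give priority i to the first h−1 states, and give the last state a loop and a priority of the other parity. Every execution of loop i starts with the wrong value on this whole path and corrects one state per iteration.

## 7. Lower Bounds

We first show that the operations of [DR09] are not sufficient for Theorem 4.2. Call a symbolic algorithm *positive* if it never uses Post, and if it applies Pre only to *available* sets. These are the sets built by union and intersection from ∅, Loc, {ι}, α₁, Loc \ α₁ and the results of earlier steps. The algorithm may inspect these sets in any way, and its memory is unlimited.

**Theorem 7.1.** *For every m ≥ 2, every deterministic positive algorithm for emptiness takes more than m² steps on some NBW with 3m+1 states and depth 2m+1.*

*Proof.* The automaton A₀ has one letter and the states ι and z_i, a_i, c_i for 1 ≤ i ≤ m. Its accepting states are a₁,…,a_m and c_m. Its edges are

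- ι → z₁;
- z_i → z_i and z_i → a_i for i ≤ m, and a_i → z_{i+1} for i < m;
- the cycle c₁ → c₂ → ⋯ → c_m → c₁.

The automaton A₁ has the additional edge ι → c₁. Both have depth 2m+1. The language of A₀ is empty and that of A₁ is not.

Let p₁…p_{m²} be the path that starts at c₁ and follows the cycle. Let q₁…q_{m²} be the path z₁^{m−1} a₁ z₂^{m−1} a₂ ⋯ z_m^{m−1} a_m. On both paths, position s is accepting iff m divides s.

We claim that after i steps on A₀, every available set X satisfies

p_s ∈ X ⟹ q_s ∈ X  for all 1 ≤ s ≤ m² − i.

This holds for the initial sets, and it is preserved by union and intersection. Suppose that X satisfies it, that s ≤ m² − i − 1, and that p_s ∈ Pre(X). The only successor of p_s is p_{s+1}, so p_{s+1} ∈ X. Hence q_{s+1} ∈ X and q_s ∈ Pre(X). This proves the claim.

In each of the first m² steps, the argument X therefore satisfies c₁ ∈ X ⟹ z₁ ∈ X. For such a set, Pre(X) is the same in A₀ and A₁. So these steps do not distinguish the two automata. ∎

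The same proof applies if we give ι another 2ᵐ successors, each non-accepting and with a loop as its only edge. On this family the Emerson–Lei algorithm takes more than m² steps and there are more than 2ᵐ components, while Algorithm 1 takes O(m log m) steps.

For unrestricted algorithms, a worst-case bound Ω(Δ) follows from the bound Ω(|Loc|) of Chatterjee, Dvořák, Henzinger and Loitzenbauer [CDHL18]. We adapt the graph of their Reduction 3.1 to show that Δ cannot be replaced by h + D in Theorem 4.2.

**Theorem 7.2.** *For all m, b ≥ 1, every deterministic symbolic algorithm for emptiness takes at least mb steps on some NBW with height 2m+1, diameter at most 2b+1 and depth at most 3mb. This holds even if it may apply Pre and Post to arbitrary sets.*

*Proof.* For a bit vector x₁…x_{mb}, take non-accepting states v₀,…,v_{mb} and accepting states a₁,…,a_m, with ι = v_{mb}. The edges are

- v_p → v_q for all q ≤ p;
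- v_{p−1} → v_p if x_p = 1;
- v_{ib} → a_i → v_{(i−1)b} for 1 ≤ i ≤ m.

Split the bits into m consecutive blocks of length b. All states are reachable, and a_i lies on a cycle iff all bits of block i equal 1.

Each step depends on at most one bit. If X contains no state v_p, then neither Pre(X) nor Post(X) depends on any bit. If p is the least index with v_p ∈ X, then Pre(X) contains all v_q with q ≥ p, so only x_p matters. If p is the greatest such index, then Post(X) contains all v_q with q ≤ p, so only x_{p+1} matters.

An adversary fixes each bit when it first matters. It chooses 0 if this is the last free bit of its block, and 1 otherwise. As long as a bit is free, both answers to the emptiness question remain possible. So the algorithm takes at least mb steps.

In the resulting automaton, each block has exactly one 0. These zeros cut v₀,…,v_{mb} into m+1 components of at most 2b−1 states each. Together with the trivial components {a_i}, they form one chain of length 2m+1. A finite distance between two states v_p and v_q is at most 2b−1, so D ≤ 2b+1. Finally, Δ ≤ |Loc| = mb+m+1 ≤ 3mb. ∎

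## 8. Conclusion

We have shown that the worst-case number of steps of deterministic symbolic algorithms for Büchi emptiness lies between Ω(Δ) and O(Δ log Δ). The quadratic cost of the classical fixed point is unavoidable with predecessor, union and intersection, and it disappears when a difference is added. The same mechanism applies to antichains, and it evaluates nested fixed points of local monotone operators without a decomposition into components.

Two questions remain. We do not know whether the logarithmic factor can be removed. Also, our results concern numbers of steps, and we have not implemented the algorithms. Their running time depends on the sizes of the antichains or decision diagrams that represent the frontiers, and this calls for experiments.
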